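\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ku}{K^{\uparrow}}
\newcommand{\Kd}{K^{\downarrow}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{dfn}[thm]{Definition}
\newdefinition{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\sc Exact range of validity of comparison theorems for proper weak regular multisplittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A comparison theorem uses an entrywise inequality between splittings to predict which of two iteration schemes is faster. Giri and Mishra proved two such theorems for proper weak regular multisplittings with common weights. Their coefficient matrix $A$ is semimonotone, non-negative and, in effect, of full column rank. We determine all semimonotone matrices for which each of the two conclusions holds. When the matrices $U_k^\dagger$ are ordered, the criterion is a linear programming test. For full column rank, it says that no row support of $A^\dagger$ is a union of other row supports. When the matrices $V_k$ are ordered, the criterion can again be tested in polynomial time for full column rank, but deciding it is coNP-complete for rational matrices of full row rank. Hence, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable hypothesis on $A$ gives the best possible form of that theorem. We also find the exact hypothesis for two non-strict comparison theorems on convergent proper nonnegative splittings of different types. For nonsingular $A$, it is semipositivity of $A$ and $A^T$, which is much weaker than monotonicity.
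\end{abstract}

\begin{keyword}
Moore-Penrose inverse; Proper splitting; Multisplittings; Comparison theorem; Semipositivity; coNP-completeness.

{\it AMS subject classifications:} 15A09, 65F10, 68Q17
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$, and suppose that we want the minimum norm least squares solution $A^\dagger b$ of
\begin{equation}
Ax=b,
\end{equation}
where $A^\dagger$ is the Moore-Penrose inverse. Berman and Plemmons \cite{bp} approach it by the iteration
\begin{equation}
x^{i+1}=U^\dagger Vx^i+U^\dagger b,\quad i=0,1,2,\ldots.
\end{equation}
Here $A=U-V$ is a {\it proper splitting}, which means that $U$ has the same range and null space as $A$. The splitting is {\it convergent} if the spectral radius $\rho(U^\dagger V)$ is below $1$. We shall meet the following classes. A proper splitting is\\
(i) {\it proper regular} if $U^\dagger\ge0$ and $V\ge0$,\\
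(ii) {\it proper weak regular} if $U^\dagger\ge0$ and $U^\dagger V\ge0$,\\
(iii) {\it proper nonnegative of type I} if $U^\dagger V\ge0$, and {\it of type II} if $VU^\dagger\ge0$.\\
All inequalities are entrywise. The matrix $A$ is {\it semimonotone} if $A^\dagger\ge0$, and {\it monotone} if it is also nonsingular.

Several splittings can be run in parallel. This idea is due to O'Leary and White \cite{ow}, and Climent and Perea \cite{cp} carried it over to rectangular matrices. In the form given in \cite{gm}, a {\it proper multisplitting} $(U_k,V_k,E_k)_{k=1}^p$ consists of proper splittings $A=U_k-V_k$ and diagonal $n\times n$ weights $E_k\ge0$ with sum $I$. Its iteration matrix is
\begin{equation}
H=\sum_{k=1}^pE_kU_k^\dagger V_k .
\end{equation}
It is called proper regular, or proper weak regular, when all its splittings are.

For monotone matrices, the comparison of two splittings is surveyed by Wo\'znicki \cite{woz}. Neumann and Plemmons \cite{np} and Elsner \cite{els} compared a multisplitting with a single splitting. Elsner also showed by an example that $U_1^{-1}\ge U_2^{-1}$ does not order the spectral radii of two weak regular splittings. Song \cite{song} gave sufficient conditions for comparing two nonnegative splittings or two multisplittings.

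In the rectangular setting, Giri and Mishra \cite{gm} considered two proper weak regular multisplittings $(U_k^{(i)},V_k^{(i)},E_k)_{k=1}^p$, $i=1,2$, of a semimonotone matrix. They proved that each of the conditions
\begin{align}
V_k^{(1)}&\le V_k^{(2)},&& k=1,\ldots,p,\label{ordV}\\
[U_k^{(1)}]^\dagger&\ge[U_k^{(2)}]^\dagger,&& k=1,\ldots,p,\label{ordU}
\end{align}
implies $\rho(H_1)\le\rho(H_2)$, provided that $A\ge0$ and the range of every $E_k$ lies in that of $A^T$. These provisos are strong. Since the weights sum to $I$, the second one says that $A$ has full column rank. For square $A$, the first one then leaves only the monomial matrices.

How far can these hypotheses on $A$ be weakened? We answer this with a necessary and sufficient condition for each theorem, valid in every rank (Theorems \ref{thmU} and \ref{thmV}). For \eqref{ordU}, the condition can always be tested in polynomial time. For \eqref{ordV}, the same is true in full column rank. Our main result, Theorem \ref{hard}, is a lower bound showing that this does not extend to all semimonotone matrices unless $\mathrm P=\mathrm{NP}$: recognizing the matrices for which \eqref{ordV} orders the spectral radii is coNP-complete. The problem remains coNP-hard if only proper regular multisplittings are admitted. We also answer the same question for the non-strict comparison theorems of \cite{gm} on convergent proper nonnegative splittings of different types.

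To our knowledge, these characterizations are new even for nonsingular matrices. Marek and Szyld \cite{ms} weakened the classical hypotheses in another direction, through conditions on Perron vectors of the given splittings. Seidman, Schneider and Arav \cite{ssa} studied a different converse problem, namely which norms admit comparison theorems.

The paper is arranged as follows. Section 2 fixes notation and collects known tools. Section 3 treats proper nonnegative splittings of different types. Section 4 contains the two criteria for proper multisplittings and their consequences. The lower bound is proved in Section 5, and Section 6 concludes.

\section{Preliminaries}
We write $R(A)$ and $N(A)$ for the range and the null space of $A$. The matrices $P=A^\dagger A$ and $AA^\dagger$ are the orthogonal projections onto $R(A^T)=R(A^\dagger)$ and onto $R(A)=R((A^\dagger)^T)$. The set of non-negative vectors in a subspace $L$ is denoted by $L_+$. The {\it support} of a vector is the set of positions of its non-zero entries. The unit vectors are $e_j$, the vector of ones is $\one$, and $z=z^+-z^-$ is the decomposition of $z$ into its positive and negative parts.

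For a proper splitting $A=U-V$ we put
$$T=U^\dagger V,\qquad W=VU^\dagger,$$
with subscripts when there are two splittings. Then $\rho(T)=\rho(W)$, $V=UT$ and $T=P-U^\dagger A=PTP$. We call $A=A-0$ the {\it trivial splitting}.

\begin{thm}\label{pf}\textnormal{(Chapter 2, \cite{book})}\\
Let $X\ge0$ be a square matrix.\\
$(a)$ $\rho(X)$ is an eigenvalue of $X$ with non-negative left and right eigenvectors.\\
$(b)$ If $0\le Y\le X$, or if $Y$ is a principal submatrix of $X$, then $\rho(Y)\le\rho(X)$.\\
$(c)$ If $Xz\ge\lambda z$ with $0\ne z\ge0$, then $\rho(X)\ge\lambda$. If $Xz\le\lambda z$ with $z>0$, then $\rho(X)\le\lambda$.
\end{thm}

\begin{thm}\label{basic}\textnormal{(Theorem 1, \cite{bp}; Theorem 1, \cite{cdp})}\\
For a proper splitting $A=U-V$, the matrices $I-T$ and $I-W$ are nonsingular, and
$$A=U(I-T),\qquad U^\dagger=(I-T)A^\dagger=A^\dagger(I-W).$$
\end{thm}

In particular, a convergent proper splitting satisfies
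\begin{equation}\label{series}
A^\dagger V=\sum_{k\ge1}T^k,\qquad VA^\dagger=\sum_{k\ge1}W^k.
\end{equation}
The next elementary lemma lets us specify a splitting by its iteration matrix.

\begin{lem}\label{param}
$(a)$ If $T=PTP$ and $I-T$ is nonsingular, then $U=A(I-T)^{-1}$ defines a proper splitting of $A$ with iteration matrix $T$.\\
$(b)$ Any two proper splittings of $A$ satisfy
$$U_1^\dagger-U_2^\dagger=U_1^\dagger(V_2-V_1)U_2^\dagger,\qquad T_2-T_1=U_1^\dagger(V_2-V_1)(I-T_2).$$
\end{lem}

\begin{proof}
$(a)$ Clearly $R(U)=R(A)$. Since $I-T$ is the identity on $N(A)$, we have $N(U)=(I-T)N(A)=N(A)$. Finally, $V=U-A=UT$ gives $U^\dagger V=PT=T$.

$(b)$ The first identity follows from $V_2-V_1=U_2-U_1$, $U_1^\dagger U_2U_2^\dagger=U_1^\dagger$ and $U_1^\dagger U_1U_2^\dagger=U_2^\dagger$. For the second, post-multiply by $A$ and use $U_i^\dagger A=P-T_i$ and $V_iP=V_i$.
\end{proof}

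\section{Proper nonnegative splittings of different types}
As in \cite{gm}, two splittings are of {\it different types} if one is of type I and the other is of type II. Either of them may be of both types. The known result is the following.

\begin{thm}\label{oldtypes}\textnormal{(Theorems 4.6 and 4.7 with $\alpha=1$, \cite{gm})}\\
Let $A=U_1-V_1=U_2-V_2$ be convergent proper nonnegative splittings of different types, where $A$ is semimonotone. If $U_1^\dagger\ge U_2^\dagger$, or if $V_1\le V_2$ and some $\rho(A^\dagger V_i)$ is positive, then $\rho(T_1)\le\rho(T_2)$.
\end{thm}

We replace semimonotonicity by a weaker condition.

\begin{dfn}
A matrix $A\in\R^{m\times n}$ satisfies condition $(S)$ if $Ax$ has a positive entry for every non-zero $x\in R(A^T)_+$, and $A^Ty$ has a positive entry for every non-zero $y\in R(A)_+$.
\end{dfn}

Every semimonotone matrix satisfies $(S)$. Indeed, $x\in R(A^T)$ and $Ax\le0$ give $x=A^\dagger Ax\le0$, and the same applies to $A^T$.

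\begin{thm}\label{types}
For $A\in\R^{m\times n}$, the following are equivalent.\\
$(i)$ $A$ satisfies $(S)$.\\
$(ii)$ For any two convergent proper nonnegative splittings of $A$ of different types, $V_1\le V_2$ implies $\rho(T_1)\le\rho(T_2)$.\\
$(iii)$ For any two such splittings, $U_1^\dagger\ge U_2^\dagger$ implies $\rho(T_1)\le\rho(T_2)$.
\end{thm}

\begin{proof}
Transposition exchanges the two types and preserves the orders and the spectral radii. So each statement holds for $A$ if and only if it holds for $A^T$. We also note that, for $X\ge0$ and $\lambda>0$,
\begin{equation}\label{pospart}
Xz\ge\lambda z\ \text{ and }\ z^+\ne0\quad\Longrightarrow\quad\rho(X)\ge\lambda .
\end{equation}
Indeed, $Xz^+\ge(Xz)^+\ge\lambda z^+$, and Theorem \ref{pf}$(c)$ applies.

Assume $(i)$. We may suppose that $T_1\ge0$, $W_2\ge0$ and $\lambda=\rho(T_1)>0$. The left and right eigenvectors of $T_1$ for $\lambda$ lie in $R(A^T)$, because $T_1=PT_1P$.

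Let $V_1\le V_2$. Take $0\ne x\ge0$ with $T_1x=\lambda x$, and put $z=Ax$. Then $z^+\ne0$ by $(S)$. From $V_1x=\lambda U_1x$ and $z=(1-\lambda)U_1x$ we get
$$V_2A^\dagger z=V_2x\ge V_1x=\frac{\lambda}{1-\lambda}z.$$
By \eqref{series}, the matrix $V_2A^\dagger$ is non-negative with spectral radius $\rho(T_2)/(1-\rho(T_2))$. Now \eqref{pospart} gives $(ii)$.

Let $U_1^\dagger\ge U_2^\dagger$. By Theorem \ref{basic}, this means $T_1A^\dagger\le A^\dagger W_2$. Take $0\ne x\ge0$ with $x^TT_1=\lambda x^T$, and put $z=(A^\dagger)^Tx$. Then $W_2^Tz\ge\lambda z$. If $z\le0$, then $y=-z\in R(A)_+$ satisfies $A^Ty=-x$, contrary to $(S)$. So \eqref{pospart} gives $(iii)$.

Conversely, suppose that $(S)$ fails. For $0\ne x\in R(A^T)_+$, Lemma \ref{param} provides a splitting of type I with $T_1=xx^T/(2x^Tx)$ and $\rho(T_1)=1/2$. We compare it with the trivial splitting, for which $\rho(T_2)=0$. To refute $(ii)$, we may assume after transposition that $x$ can be chosen with $Ax\le0$. Then $V_1=2AT_1\le0=V_2$. To refute $(iii)$, we may assume that $A^Ty\le0$ for some non-zero $y\in R(A)_+$, and we choose $x=-A^Ty\ne0$. Then $x^TA^\dagger=-y^T\le0$, so $U_1^\dagger=(I-T_1)A^\dagger\ge A^\dagger=U_2^\dagger$.
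\end{proof}

A matrix $A$ is {\it semipositive} if $Ax>0$ for some $x>0$. By Ville's theorem of the alternative, this holds exactly when no non-zero $y\ge0$ satisfies $A^Ty\le0$. Every square matrix with positive principal minors is semipositive (see \cite{fp}). The square nonsingular case therefore reads as follows.

\begin{cor}
For nonsingular $A$, each of the statements $(ii)$ and $(iii)$ holds if and only if $A$ and $A^T$ are semipositive. In particular, both hold for every symmetric positive definite matrix, and more generally for every matrix with positive principal minors.
\end{cor}

\begin{remark}
No such extension is possible for the comparison of splittings of the same type (Theorem 4.4, \cite{gm}) when $A$ is nonsingular. Suppose that $z=A^{-1}e_l$ has an entry $z_j<0$, and take $V_1=Az^-e_j^T$ and $V_2=Az^+e_j^T$. Then $V_2-V_1=e_le_j^T\ge0$, $T_1=z^-e_j^T/(1+|z_j|)$ and $T_2=z^+e_j^T$. Both splittings are convergent and of type I, but $\rho(T_1)>0=\rho(T_2)$.
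\end{remark}

\section{Comparison of proper multisplittings}
Throughout this section, $A\in\R^{m\times n}$ is semimonotone.

\begin{dfn}
The matrix $A$ has property $(V)$ if $\rho(H_1)\le\rho(H_2)$ for every $p$ and any two proper weak regular multisplittings $(U_k^{(i)},V_k^{(i)},E_k)_{k=1}^p$, $i=1,2$, of $A$ that satisfy \eqref{ordV}. Property $(U)$ is defined in the same way with \eqref{ordU}.
\end{dfn}

By Lemma \ref{param}$(b)$, condition \eqref{ordV} implies \eqref{ordU}. Hence property $(U)$ implies property $(V)$. The two multisplitting theorems quoted in the introduction now take this form.

\begin{thm}\label{old}\textnormal{(Theorems 5.11 and 5.13, \cite{gm})}\\
A non-negative semimonotone matrix of full column rank has properties $(V)$ and $(U)$.
\end{thm}

Our criteria depend on the zero pattern of $A^\dagger$. Let $\sigma_j$ be the support of the $j$th row of $A^\dagger$, and define
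\begin{align*}
\Ku_j&=\{u\in R(A^T)_+:\ u_i>0\text{ only if }\sigma_i\supseteq\sigma_j\},\\
\Kd_j&=\{v\in R(A^T)_+:\ v_i>0\text{ only if }\sigma_i\subseteq\sigma_j\},\\
\cT&=\{T\in\R^{n\times n}:\ T=PTP\ge0,\ TA^\dagger\le A^\dagger\}.
\end{align*}
The two cones depend on $j$ only through $\sigma_j$.

\begin{lem}\label{poly}
$(a)$ $\cT$ is a polytope, and $\rho(T)\le1$ for all $T\in\cT$.\\
$(b)$ Every proper weak regular splitting is convergent, and its iteration matrix lies in $\cT$. Conversely, for $0<\varepsilon<1$, every matrix in $(1-\varepsilon)\cT$ is the iteration matrix of a proper weak regular splitting with $\varepsilon A^\dagger\le U^\dagger\le A^\dagger$.\\
$(c)$ If $T\in\cT$ and $T_{ij}>0$, then $\sigma_j\subseteq\sigma_i$. Thus the $j$th column of $T$ lies in $\Ku_j$ and the $j$th row lies in $\Kd_j$.\\
$(d)$ If $u\in\Ku_j$ and $v\in\Kd_j$, then $\kappa uv^T\in\cT$ for all small $\kappa>0$.
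\end{lem}

\begin{proof}
Let $x=A^\dagger\one$. If $x_i=0$, then every vector of $R(A^T)$ vanishes at $i$, so the $i$th row and column of each $T\in\cT$ are zero. Together with $Tx\le x$ and Theorem \ref{pf}$(c)$, this gives $(a)$.

For a proper weak regular splitting, $(I-T)A^\dagger=U^\dagger\ge0$ shows that $T\in\cT$. As $I-T$ is nonsingular, $(a)$ and Theorem \ref{pf}$(a)$ give $\rho(T)<1$. The converse in $(b)$ follows from $(a)$, Lemma \ref{param}$(a)$ and the same formula for $U^\dagger$.

Part $(c)$ is read off from the $i$th row of $TA^\dagger\le A^\dagger$. For $(d)$, note that $v^TA^\dagger$ is supported in $\sigma_j$, while $u_i>0$ implies $\sigma_j\subseteq\sigma_i$.
\end{proof}

We next reduce both properties to statements about single entries. A pair of proper weak regular splittings is called {\it ordered} if $V_1\le V_2$ in the case of property $(V)$, and if $U_1^\dagger\ge U_2^\dagger$ in the case of property $(U)$.

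\begin{lem}\label{entry}
The following hold for each of the two properties.\\
$(a)$ If an ordered pair satisfies $(T_1)_{jj}>(T_2)_{jj}$ for some $j$, then the property fails with $p=2$.\\
$(b)$ If the property fails, then there are an ordered pair and indices $i,j$ such that $\sigma_i=\sigma_j$, $(T_1)_{ij}>(T_2)_{ij}$, and $u_j>0$ for some $u\in\Ku_j$.
\end{lem}

\begin{proof}
$(a)$ Give each splitting of the pair the weight $E_1=e_je_j^T$, and combine it with the trivial splitting, weighted by $E_2=I-E_1$. Then $\rho(H_1)=(T_1)_{jj}$ and $\rho(H_2)=(T_2)_{jj}$.

$(b)$ Let $\rho(H_1)>\rho(H_2)$. The Frobenius normal form gives an index set $J$ on which the principal submatrix of $H_1$ is irreducible and has spectral radius $\rho(H_1)>0$. By Lemma \ref{poly}$(c)$, all $\sigma_i$ with $i\in J$ are equal. By Theorem \ref{pf}$(b)$, we have $(H_1)_{ij}>(H_2)_{ij}$ for some $i,j\in J$. The weights are common, so the same inequality holds for one of the $p$ ordered pairs. Finally, $(H_1)_{jl}>0$ for some $l\in J$. So some $T\in\cT$ has $T_{jl}>0$, and its $l$th column serves as $u$.
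\end{proof}

The inequality obtained in $(a)$ is strict. It therefore survives a small perturbation that makes the diagonals of both weights positive and replaces the trivial splitting by the one with iteration matrix $\varepsilon T_1$.

\begin{thm}\label{thmU}
A semimonotone matrix $A$ fails to have property $(U)$ if and only if there are an index $j$ and vectors $u\in\Ku_j$ and $v,w\in\Kd_j$ such that
\begin{equation}\label{critU}
u_j>0,\qquad v^TA^\dagger\le w^TA^\dagger,\qquad v_j>w_j.
\end{equation}
\end{thm}

\begin{proof}
Suppose that such vectors exist. By Lemma \ref{poly}, $T_1=\kappa uv^T$ and $T_2=\kappa uw^T$ are iteration matrices of proper weak regular splittings for small $\kappa>0$. We have $U_1^\dagger-U_2^\dagger=(T_2-T_1)A^\dagger\ge0$, so Lemma \ref{entry}$(a)$ applies.

Conversely, take the pair, the indices $i,j$ and the vector $u$ from Lemma \ref{entry}$(b)$. Let $v^T$ and $w^T$ be the $i$th rows of $T_1$ and $T_2$. They lie in $\Kd_i=\Kd_j$, and $T_1A^\dagger\le T_2A^\dagger$ gives \eqref{critU}.
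\end{proof}

For property $(V)$, we need one more notion.

\begin{dfn}
A vector $u$ exposes the index $j$ if $u\in\Ku_j$, $u_j>0$ and $Au\ge0$. The index $j$ is exposed if such a vector exists.
\end{dfn}

\begin{thm}\label{thmV}
A semimonotone matrix $A$ has property $(V)$ if and only if
\begin{equation}\label{critV}
(v^TT)_j\le v_j\quad\text{for every exposed $j$, every $v\in\Kd_j$ and every $T\in\cT$.}
\end{equation}
If \eqref{critV} is violated at $j$ by a matrix $T=uw^T$, where $u$ exposes $j$ and $w\ge0$, then $(V)$ fails for two proper regular multisplittings with $p=2$.
\end{thm}

\begin{proof}
Suppose that $(V)$ fails, and take the pair and the indices $i,j$ from Lemma \ref{entry}$(b)$. Put $\Delta=V_2-V_1\ge0$. Since $0\le U_1^\dagger\le A^\dagger$ and $A^\dagger V_1\ge0$, formula \eqref{series} gives
$$0\le U_1^\dagger\Delta\le A^\dagger\Delta\le A^\dagger V_2=\sum_{k\ge1}T_2^k .$$
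Hence $U_1^\dagger\Delta$ and $A^\dagger\Delta$ obey the support restriction of Lemma \ref{poly}$(c)$. Their rows and columns lie in $R(A^T)$. So the $i$th row $v^T$ of $U_1^\dagger\Delta$ belongs to $\Kd_j$, and Lemma \ref{param}$(b)$ yields
$$v_j-(v^TT_2)_j=(T_2-T_1)_{ij}<0 .$$
It remains to show that $j$ is exposed. Choose $l$ with $v_l>0$ and $(T_2)_{lj}>0$. Then $\sigma_l=\sigma_j$, so $u=A^\dagger\Delta e_l$ lies in $\Ku_j$. Also $Au=\Delta e_l\ge0$ and $u_i\ge v_l>0$. Rows $i$ and $j$ of $A^\dagger$ have the same support, so $u_j>0$. Thus \eqref{critV} fails.

Conversely, let $u$ expose $j$, and let $v\in\Kd_j$ and $T\in\cT$ satisfy $(v^TT)_j>v_j$. Choose $\kappa>0$ with $\kappa uv^T\in\cT$. For small $\varepsilon\in(0,1/2)$ and $\tau=\varepsilon\kappa$, the matrix
$$T_2=(1-2\varepsilon)T+\tau uv^T\in(1-\varepsilon)\cT$$
still satisfies $(v^TT_2)_j>v_j$. Let $A=U_2-V_2$ be its splitting. Put $y=Au\ge0$ and $z=U_2^\dagger y$. Since $A^\dagger y=u$, Lemma \ref{poly}$(b)$ gives $\varepsilon u\le z\le u$. Define
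$$T_1=T_2-\tau zv^T(I-T_2).$$
Then $T_1=PT_1P$ and $T_1\ge T_2-\tau uv^T\ge0$. Moreover,
$$I-T_1=(I+\tau zv^T)(I-T_2)$$
is nonsingular. So $T_1$ belongs to a proper splitting with $U_1^\dagger=(I+\tau zv^T)U_2^\dagger\ge0$, which is therefore proper weak regular. From $U_1=U_2(I+\tau zv^T)^{-1}$ and $U_2z=y$ we obtain
\begin{equation}\label{V1}
V_1=V_2-\frac{\tau}{1+\tau v^Tz}\,yv^T\le V_2 .
\end{equation}
On the other hand,
$$(T_1-T_2)_{jj}=\tau z_j\big((v^TT_2)_j-v_j\big)>0.$$
By Lemma \ref{entry}$(a)$, property $(V)$ fails.

If $T=uw^T$ with $w\ge0$, then $T_2=ur^T$, where $r\ge\tau v$ and $0\le r^Tu=\rho(T_2)<1$. Hence
$$V_2=A(I-T_2)^{-1}T_2=\frac{yr^T}{1-r^Tu}\ge\tau yv^T,$$
and \eqref{V1} gives $V_1\ge0$. Both splittings are then proper regular, and so is the trivial one.
\end{proof}

In full column rank, which is the setting of Theorem \ref{old}, the criteria simplify.

\begin{thm}\label{fullrank}
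Let $A$ be semimonotone and of full column rank.\\
$(i)$ $A$ has property $(U)$ if and only if no $\sigma_j$ is a union of sets $\sigma_i$ with $i\ne j$. Otherwise, there are two proper weak regular splittings with $U_1^\dagger\ge U_2^\dagger$ and $\rho(T_1)>0=\rho(T_2)$.\\
$(ii)$ $A$ has property $(V)$ if and only if $\sigma_i\ne\sigma_j$ whenever $j$ is exposed and $i\ne j$. Otherwise, $(V)$ fails for two proper regular multisplittings with $p=2$.
\end{thm}

\begin{proof}
Here $R(A^T)=\R^n$, and no $\sigma_j$ is empty.

$(i)$ Let $\sigma_j=\bigcup_{i\in J}\sigma_i$ with $j\notin J$. Then $u=e_j$, $v=\varepsilon e_j$ and $w=\sum_{i\in J}e_i$ satisfy \eqref{critU} for small $\varepsilon>0$. The splittings built in the proof of Theorem \ref{thmU} have $\rho(T_1)=\kappa\varepsilon$ and $\rho(T_2)=0$.

If $\sigma_j$ is not such a union, then some $l\in\sigma_j$ lies in no $\sigma_i\subseteq\sigma_j$ with $i\ne j$. Then $(v^TA^\dagger)_l=v_j(A^\dagger)_{jl}$ for all $v\in\Kd_j$, so \eqref{critU} is impossible at $j$.

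$(ii)$ Let $u$ expose $j$, and let $\sigma_i=\sigma_j$ with $i\ne j$. From $u=A^\dagger(Au)$ and $Au\ge0$ we get $u_i>0$. So $v=e_i$ and $T=\kappa ue_j^T$ violate \eqref{critV}, and the last part of Theorem \ref{thmV} applies.

If no other row has support $\sigma_j$, then Lemma \ref{poly} gives $(v^TT)_j=v_jT_{jj}\le v_j$ for all $v\in\Kd_j$ and $T\in\cT$.
\end{proof}

Part $(i)$ identifies all monotone matrices that admit an example of Elsner's kind. To make part $(ii)$ explicit for nonsingular $A$, note that the vectors $u$ with $Au\ge0$ are the non-negative combinations of the columns of $A^{-1}$. So $j$ is exposed exactly when one of these columns exposes it. This gives the following corollary.

\begin{cor}\label{square}
Let $A\in\R^{n\times n}$ be monotone.\\
$(i)$ The inequality $U_1^{-1}\ge U_2^{-1}$ implies $\rho(U_1^{-1}V_1)\le\rho(U_2^{-1}V_2)$ for all pairs of weak regular splittings of $A$ if and only if no row support of $A^{-1}$ is a union of supports of other rows.\\
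$(ii)$ Property $(V)$ fails if and only if two rows of $A^{-1}$ have the same support $\sigma$ and some column of $A^{-1}$ has support $\{i:\sigma_i\supseteq\sigma\}$.
\end{cor}

For two familiar classes of matrices, very little can be added to Theorem \ref{old}.

\begin{cor}
$(i)$ For a nonsingular M-matrix, each of $(U)$ and $(V)$ holds if and only if the matrix is permutation similar to a triangular matrix.\\
$(ii)$ If $A^\dagger>0$, then each of $(U)$ and $(V)$ holds if and only if $A$ has rank one.
\end{cor}

\begin{proof}
$(i)$ By the Neumann series, $\sigma_i$ consists of $i$ and the vertices reachable from $i$ in the digraph of $A$. Thus $j\in\sigma_i$ if and only if $\sigma_i\supseteq\sigma_j$, and the $j$th column of $A^{-1}$ exposes $j$. A cycle of length at least two produces equal row supports, so $(V)$ fails. If there is no such cycle, then $j$ lies in no $\sigma_i\subseteq\sigma_j$ with $i\ne j$, so $(U)$ holds.

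$(ii)$ All the cones equal $R(A^T)_+$. The vector $u=A^\dagger(A^\dagger)^T\one>0$ exposes every index, since $Au=(A^\dagger)^T\one$. If the rank is at least two, then some non-zero $v\in R(A^T)_+$ has an entry $v_j=0$, and $T=\kappa uu^T$ violates \eqref{critV}. In rank one, $v$ and $w$ in \eqref{critU} would be multiples of $u$, which is impossible.
\end{proof}

The first example below separates the classes. The second shows that the failure can be almost as large as convergence permits.

\begin{ex}
Let
$$A_1^{-1}=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad A_2^{-1}=\begin{pmatrix}1&1&0\\0&1&1\\1&1&1\end{pmatrix}.$$
Then $A_1=\frac12\one\one^T-I$ has property $(U)$, although it is not non-negative. The row supports of $A_2^{-1}$ are distinct, and $\sigma_3=\sigma_1\cup\sigma_2$. So $A_2$ has property $(V)$ but not property $(U)$.
\end{ex}

\begin{ex}
Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $2j-1\ge3$. Take $V_2=2I-A$ and $V_1=V_2e_je_j^T\le V_2$. Both splittings are regular, and $(T_2)_{jj}=0$. Since $(A^{-1})_{jj}=j/2$, the only non-zero column of $A^{-1}V_1$ has diagonal entry $j-1$. Hence $(T_1)_{jj}=1-1/j$. The multisplittings of Lemma \ref{entry}$(a)$ satisfy $\rho(H_1)=1-1/j$ and $\rho(H_2)=0$.
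\end{ex}

\section{A lower bound for matrices of full row rank}
From now on, $A$ has rational entries, so $A^\dagger$ can be computed in polynomial time. We use two standard facts from \cite{sch}. Systems of rational linear inequalities can be solved in polynomial time, and the vertices of a rational polytope have encoding length polynomial in that of its defining system. For fixed $j$, both \eqref{critU} and the definition of an exposed index are systems of linear inequalities. Theorems \ref{thmU} and \ref{fullrank} therefore give the following.

\begin{cor}
Property $(U)$ can be decided in polynomial time for all rational semimonotone matrices, and property $(V)$ for those of full column rank.
\end{cor}

In contrast, \eqref{critV} is bilinear in $v$ and $T$. We show that it can encode the maximum cut of a graph. The passage from cuts to a bilinear form on two cubes is classical; see Poljak and Rohn \cite{pr}. The task is to build one semimonotone matrix in which the rows of $A^\dagger$ produce both cubes and cause no other violation of \eqref{critV}.

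\begin{thm}\label{hard}
Deciding whether a rational semimonotone matrix has property $(V)$ is coNP-complete, even for matrices of full row rank. The problem remains coNP-hard if the definition of $(V)$ is restricted to proper regular multisplittings with $p=2$.
\end{thm}

\begin{proof}
The function $(v^TT)_j-v_j$ is affine in each of $v$ and $T$. If \eqref{critV} fails, it therefore fails at a vertex of $\{v\in\Kd_j:\one^Tv=1\}$ and a vertex of $\cT$. Together with $j$, these form a certificate that can be checked in polynomial time. So the problem lies in coNP.

Given a simple graph on $d\ge2$ vertices and an integer $q\ge1$, it is NP-complete to decide whether some cut has more than $q$ edges \cite{gjs}. Let $B$ be the Laplacian matrix of the graph divided by $2d$. It is symmetric positive semidefinite, $B\one=0$, and its absolute row sums are at most $1$. Put
$$\mu=\max\{\xi^TB\eta:\ \|\xi\|_\infty\le1,\ \|\eta\|_\infty\le1\},\qquad \nu=2q/d .$$
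Then $\mu\le d$. By bilinearity and the Cauchy-Schwarz inequality, the maximum is attained with $\xi=\eta\in\{-1,1\}^d$. For such a vector, $\xi^TB\xi$ is $2/d$ times the size of the cut that it defines. So a cut with more than $q$ edges exists if and only if $\mu>\nu$. We construct a matrix that has property $(V)$ exactly when $\mu\le\nu$.

\medskip\noindent{\it Step 1: the matrix.} Set
$$\delta=\frac1{12d},\qquad\theta=\frac1{12d+6\delta\nu},\qquad\gamma=\frac{5d}{3\delta\nu},$$
so that $12d\theta\le1$ and $10d+12d\gamma=\gamma/\theta$. Divide $n=6d+3$ coordinates into four groups. Each of $I_1$ and $I_2$ has coordinates labelled $(l,\pm)$ with $1\le l\le d$. The group $I_3$ has coordinates $(l,\pm)$ with $0\le l\le d$, and $I_4$ has a single coordinate. For $s,t,a\in\R$ and $\xi,\eta\in\R^d$, define vectors of $\R^n$ by the following table, in which $l\ge1$:
$$\begin{array}{c|ccccc}
&(l,\pm)\in I_1&(l,\pm)\in I_2&(0,\pm)\in I_3&(l,\pm)\in I_3&I_4\\\hline
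f(s,\xi)&s\pm\xi_l&2s\pm\xi_l&0&0&0\\
g(t,a,\eta)&0&t\pm(B\eta)_l&t\pm a&t\pm\eta_l&0\\
h&0&0&1&1&1
\end{array}$$
Direct computation gives $f(s,\xi)^Th=0$ and
\begin{equation}\label{inner}
\begin{aligned}
f(s,\xi)^Tf(s',\xi')&=10dss'+4\xi^T\xi',\\
f(s,\xi)^Tg(t,a,\eta)&=4dst+2\xi^TB\eta .
\end{aligned}
\end{equation}
Let $L$ be the space of all vectors $f(s,\xi)+g(t,a,\eta)+\beta h$. The parameters can be read off from $I_1$, $I_4$ and $I_3$, so $\dim L=2d+4$. Let $C$ be the matrix with the following $2d+4$ columns, where $1\le l\le d$:
\begin{align*}
\text{first kind:}\quad&c^{\pm}=f(1,0)+\gamma\,g\big(3,\pm2,\pm(2-\delta)\one\big),\quad f(2,e_l)+g(12,0,0);\\
\text{second kind:}\quad&g(4,0,-\one),\quad g(4,0,e_l);\\
\text{third kind:}\quad&h.
\end{align*}
The columns of the second kind span all vectors $g(t,0,\eta)$. With $c^+-c^-$ we obtain all $g(t,a,\eta)$, and then the columns of the first kind yield all $f(s,\xi)$. So the columns of $C$ form a basis of $L$. They are non-negative, and the three kinds have supports $I_1\cup I_2\cup I_3$, $I_2\cup I_3$ and $I_3\cup I_4$, respectively.

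Put $A=(C^TC)^{-1}C^T$. This matrix is computable in polynomial time and has full row rank. Moreover, $A^\dagger=C\ge0$ and $R(A^T)=L$. The set $\sigma_i$ consists of the columns of the first kind for $i\in I_1$, of the first two kinds for $i\in I_2$, of all columns for $i\in I_3$, and of $h$ alone for $i\in I_4$. By \eqref{inner} and $B\one=0$,
\begin{equation}\label{tight}
f(s,\xi)^Tc^\pm=\frac{s\gamma}{\theta},\qquad
\min(c_i^+,c_i^-)=\begin{cases}\gamma,&i=(0,\pm)\in I_3,\\ \gamma(1+\delta),&i=(l,\pm)\in I_3,\ l\ge1,\\ 2+3\gamma,&i\in I_2.\end{cases}
\end{equation}

\medskip\noindent{\it Step 2: the cones.} Let $x\in L_+$. The table shows the following.

(a) If $x$ vanishes on $I_3\cup I_4$, then $x=f(s,\xi)$ with $\|\xi\|_\infty\le s$. Its entries on $I_2$ lie between $s$ and $3s$.

(b) If $x$ vanishes on $I_1\cup I_4$, then $x=g(t,a,\eta)$ with $|a|\le t$ and $\|\eta\|_\infty\le t$. Its entries on $I_2$ have mean $t$.

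It follows that $x=0$ if $x$ is supported in $I_1$ or in $I_3$. The same holds if $x$ is supported in $I_4$. In that case $s=0$ and $\xi=0$, and the means over $I_2$ and $I_3$ give $t=0$ and $t+\beta=0$.

Consequently, $\Kd_j=\{0\}$ for $j\in I_1\cup I_4$, and $\Ku_j=\{0\}$ for $j\in I_3$. So \eqref{critV} can fail only at $j\in I_2$. Now let $T\in\cT$. By Lemma \ref{poly}$(c)$, its columns indexed by $I_3$ and its row indexed by $I_4$ vanish. Its column indexed by $I_4$ is then supported in $I_3$, so it vanishes too. Hence (a) applies to every row of $T$.

\medskip\noindent{\it Step 3: if $\mu\le\nu$, then $A$ has property $(V)$.} Let $j\in I_2$, $v\in\Kd_j$ and $T\in\cT$. Write the $i$th row of $T$ as $f(s_i,\xi^{(i)})^T$. From $Tc^\pm\le c^\pm$ and \eqref{tight}, we get $s_i\le\theta$ for $i=(0,\pm)\in I_3$, and $s_i\le\theta(1+\delta)$ for the other $i\in I_3$. Also $T_{ij}\le3s_i$ by (a). By (b), the $j$th column of $T$ has the form $g(t,a,\eta)$. Its entries on $I_3$ therefore give
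$$t\le3\theta,\qquad t+\|\eta\|_\infty\le3\theta(1+\delta).$$
By (a), $v=f(s,\xi)$ with $\|\xi\|_\infty\le s\le v_j$. Hence
\begin{align*}
(v^TT)_j=4dst+2\xi^TB\eta&\le s\big[4dt+2\mu\big(3\theta(1+\delta)-t\big)\big]\\
&\le s\theta(12d+6\delta\mu)\le s\le v_j .
\end{align*}
The second inequality holds because the bracket increases with $t$, as $\mu\le d$. Theorem \ref{thmV} now gives property $(V)$.

\medskip\noindent{\it Step 4: if $\mu>\nu$, then $(V)$ fails for proper regular multisplittings with $p=2$.} Take $\xi\in\{-1,1\}^d$ with $\xi^TB\xi=\mu$, and put
$$u=g(1,0,\delta\xi),\qquad v=f(1,\xi),\qquad w=\theta f(1,-\xi).$$
Choose $j\in I_2$ with $v_j=1$. Then $w_j=3\theta$, $v,w\in\Kd_j$, $u\in\Ku_j$ and $u_j>0$. The number $\kappa=(\frac14-\delta\one^T\xi)/(d+1)$ is at least $\delta$, and
$$u=\kappa\,g(4,0,-\one)+\sum_{l=1}^d(\kappa+\delta\xi_l)\,g(4,0,e_l).$$
This is a non-negative combination of columns of $C$. Since $AC=I$, we get $Au\ge0$. So $u$ exposes $j$.

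To prove that $T=uw^T$ lies in $\cT$, we must check that $(w^Tc)u\le c$ for every column $c$ of $C$. The vector $u$ is supported in $I_2\cup I_3$. Its entries are at most $1+\delta\le2$, and they equal $1$ at $(0,\pm)$.
\begin{itemize}
\item For $c=c^\pm$, we have $w^Tc=\gamma$, and $\gamma u\le c$ by \eqref{tight}.
\item For $c=f(2,e_l)+g(12,0,0)$, we have $w^Tc\le\theta(68d+4)\le6$, and $c\ge12$ on $I_2\cup I_3$.
\item For $c$ of the second kind, we have $w^Tc\le\theta(16d+2)\le3/2$, and $c\ge3$ on $I_2\cup I_3$.
\item For $c=h$, we have $w^Tc=0$.
\end{itemize}
Thus $T\in\cT$. Finally,
$$(v^TT)_j=(v^Tu)w_j=\theta(12d+6\delta\mu)>1=v_j .$$
The last part of Theorem \ref{thmV} completes this step. Steps 3 and 4 together prove both hardness assertions.
\end{proof}

Appending zero rows to $A$ appends zero columns to $A^\dagger$ and does not affect \eqref{critV}. We thus obtain a corollary for square systems.

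\begin{cor}
Deciding property $(V)$ is coNP-complete for square singular rational semimonotone matrices. For nonsingular ones, it is decided by the zero pattern of $A^{-1}$, as in Corollary \ref{square}.
\end{cor}

\section{Conclusions}
We have determined how far the hypotheses on $A$ can be relaxed in four comparison theorems of \cite{gm}. For the two non-strict comparisons of convergent proper nonnegative splittings of different types, the exact hypothesis is condition $(S)$. For proper weak regular multisplittings of a semimonotone matrix with common weights, the exact hypotheses are given by Theorems \ref{thmU} and \ref{thmV}. They reduce to conditions on the zero pattern of the inverse when $A$ is nonsingular.

Theorem \ref{hard} shows that the rectangular theory is harder than the nonsingular one. Unless $\mathrm P=\mathrm{NP}$, every sufficient condition for property $(V)$ that can be checked in polynomial time misses some matrices that have the property. All these statements concern hypotheses on $A$ alone. Further assumptions on the splittings or on the weights can still yield comparisons for matrices outside the classes found here.

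\end{document}
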